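# A conditional classification of pessimistic influence diagrams of bounded arity across the polynomial hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a possibilistic influence diagram has a strategy of a given pessimistic utility is PSPACE-complete in general, and $\Sigma_2^p$-complete when nothing is observed. In this article we study how the complexity depends on the graph of the diagram, the domains being part of the input. We divide classes of graphs into *tame* and *wild* ones. To a tame class we attach a finite set of words over $\{\exists,\forall\}$, read from systems of disjoint paths. These words place the problem in P or in one of the classes $\Sigma_t^p$, $\Pi_t^p$, $\Delta_{t+1}^p$, however often decisions and observations alternate. For tables of bounded arity, and assuming an exponential-time form of the non-collapse of the polynomial hierarchy, we prove that this is the lowest class of the hierarchy containing the problem, and that wild classes lie outside the hierarchy. Under the same conditions, this characterises the graph classes that can be solved in polynomial time with a SAT oracle. Quantified constraint satisfaction is covered as a special case.

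*Keywords:* Possibility theory; Influence diagrams; Polynomial hierarchy; Quantified constraints

## 1. Introduction

Influence diagrams [15] describe sequential decision problems by a graph and local tables. When beliefs and preferences are only ordinal, expected utility can give way to the qualitative criteria of [9]. Garcia and Sabbadin [12] studied the resulting *possibilistic influence diagrams* (PID). They showed that strategy optimisation is NP-complete for the optimistic criterion. For the pessimistic one it is PSPACE-complete, and $\Sigma_2^p$-complete if nothing is observed. They closed by proposing to solve PID through level cuts and a small number of calls to a SAT solver, in the manner of [8].

Their hardness results indicate that this programme cannot succeed on all pessimistic diagrams. They also show that the graph can move the problem from one complexity class to another. On which graphs is a SAT solver enough? More generally, what in the graph decides the level of the problem?

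Earlier structural work concentrates on polynomial time. For influence diagrams, including pessimistic ones, [17] gives upper bounds by rewriting the elimination sequence. For quantified constraints, acyclicity or bounded treewidth does not ensure tractability [1,13]. Following [14], [5] identified the tractable classes of quantified conjunctive formulas in terms of their graphs and prefixes, and [4] extended this to graph-like sets of first-order sentences. These two dichotomies are the closest results to ours. They do not separate the hard classes that a SAT solver can handle from those it cannot. Reductions to SAT are studied for particular problems and parameters in [6,7]. If one restricts the relations of a quantified constraint problem instead of its graph, the problem is in $\Pi_2^p$ or PSPACE-complete [22].

We give a graphical criterion for every level of the polynomial hierarchy. Only those alternations count through which many variables' worth of information can be carried in parallel. The upper bounds (Theorem 1) are unconditional. The matching reductions (Theorem 2) need bounded arity and unrestricted finite domains. The resulting classification (Theorem 3) also needs a complexity hypothesis. For recursively enumerable classes, we show that the classification is equivalent to a parameterised version of that hypothesis.

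After recalling the problem (Section 2), we unfold a PID into formulas and define the words of a class (Section 3). Section 4 states the classification and proves the lower bounds. Section 5 gives the algorithms.

## 2. Pessimistic strategy optimisation

A *skeleton* $G$ is a directed acyclic graph with chance nodes, decision nodes $D_1,\dots,D_p$, and utility nodes, the last being sinks. Nothing is forgotten: $\mathrm{Past}(D_j)$ consists of $D_1,\dots,D_{j-1}$ and the parents of $D_1,\dots,D_j$. The order of the decisions is compatible with the graph, so no descendant of $D_j$ lies in $\mathrm{Past}(D_j)$.

From now on, arcs entering decisions serve only to define these sets and are otherwise ignored. We write $\mathrm{An}(S)$ for $S$ together with its ancestors, and $\mathrm{Fam}(X)=\{X\}\cup\mathrm{Par}(X)$ for the *family* of a chance node $X$. The *arity* of $G$ is the largest number of parents of a chance or utility node.

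A PID on $G$ gives each variable a nonempty finite domain, each chance node a normalised table $\pi_X(X\mid\mathrm{Par}(X))$, and each utility node a table $\mu_V(\mathrm{Par}(V))$. The tables are written in full. Their entries belong to a finite chain $L$ with an order-reversing map $\nu$ exchanging $0_L$ and $1_L$. A strategy $\delta$ has one rule per decision $D$, choosing $D$ as a function of $\mathrm{Past}(D)$. Its pessimistic utility is

$$u_*(\delta)=\min_x\ \max\Bigl\{\nu\bigl(\min_X\pi_X\bigr),\ \min_V\mu_V\Bigr\},$$

where $x$ ranges over the assignments of the chance variables and the decisions are set by $\delta$.

**Definition 1** *(PSO$(\mathcal C)$, for a class $\mathcal C$ of skeletons).*
INSTANCE: A PID whose skeleton is promised to be in $\mathcal C$, and a level $\lambda>0_L$.
QUESTION: Is there a strategy $\delta$ with $u_*(\delta)\ge\lambda$?

Let $R_X$ be the relation $\nu(\pi_X)<\lambda$ on $\mathrm{Fam}(X)$. A *world* is an assignment of all chance and decision variables that satisfies every $R_X$. Then $u_*(\delta)\ge\lambda$ holds exactly when every world following $\delta$ satisfies all the conditions $\mu_V\ge\lambda$. By normalisation, each configuration of $\mathrm{Par}(X)$ allows some value of $X$. This gives the following extension property.

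**(E)** If $A=\mathrm{An}(A)$, an assignment of $A$ satisfying $R_X$ for all chance nodes $X\in A$ extends to a world, with any prescribed values for the decisions outside $A$.

## 3. Structural description of a PID

### 3.1. Schemes

The following formulas are close to the layered formulas of [4].

**Definition 2** *(Scheme).* A scheme $\Phi$ is a finite rooted tree. Each node $z$ has a finite set of variables $S_z$, its *scope*. Each inner node also has a quantifier and a nonempty set of variables $V_z$, its *block*. We require that:

1. the blocks are disjoint from one another and from the scope of the root;
2. the union of the scopes of the children of $z$ is the disjoint union of $S_z$ and $V_z$;
3. the sets $S_c\cap V_z$, for $c$ a child of $z$, are nonempty and form a connected hypergraph on $V_z$.

A scheme is *closed* if its root has empty scope. An *interpretation* gives each variable a nonempty finite domain and each leaf $z$ a relation $\Phi_z$ on $S_z$, as a full table. At an inner node, according to its quantifier,

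$$\Phi_z=\exists V_z\bigwedge_c\Phi_c\qquad\text{or}\qquad\Phi_z=\forall V_z\bigvee_c\Phi_c .$$

Exchanging the quantifiers and complementing the leaves negates every $\Phi_z$. We call this *duality*. Fixing the values of the root scope, and deleting these variables, yields a closed scheme.

In the *graph* of a scheme, two variables are adjacent if they lie together in the scope of a non-root node. We write $\partial U$ for the set of neighbours of $U$ outside $U$. An edge from $V_z$ to $V_z\cup S_z$ always lies in the scope of a child of $z$.

A *part* is a nonempty connected subset $C$ of a block $V_z$. It defines a scheme $\Phi[C]$. The root of $\Phi[C]$ has block $C$ and the quantifier of $z$, and it keeps the children of $z$ whose scopes meet $C$, with their subtrees. Let $S(C)$ be the root scope of $\Phi[C]$, and $B(C)$ the union of its blocks. By Definition 2, every variable of $S(C)$ has a neighbour in $C$, and

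$$B(C)\text{ is connected},\qquad \partial B(C)=S(C). \tag{1}$$

### 3.2. The schemes of a skeleton

We eliminate the decisions from last to first. The construction combines the duplication and normalisation rules of [17] with the usual determination of requisite observations [20].

We keep a list of *goals*. Initially there is one leaf $\mu_V\ge\lambda$, of scope $\mathrm{Par}(V)$, for each utility node. In its turn, a decision $D$ *collects* the goals $z$ with $D\in\mathrm{An}(S_z)$. For each of them, let $A=\mathrm{An}(S_z\cup\mathrm{Past}(D))$. Join two variables when they lie in the family of a chance node of $A$, and delete $\mathrm{Past}(D)\cup\{D\}$. Let $K$ be the union of the components that meet $S_z$, and put

$$\Theta_z=\forall K\Bigl(\Phi_z\ \vee\bigvee_{X\in A:\ \mathrm{Fam}(X)\cap K\ne\emptyset}\neg R_X\Bigr), \tag{2}$$

or $\Theta_z=\Phi_z$ if $K$ is empty. The collected goals, if there are any, are replaced by the single goal $\Phi_D=\exists D\bigwedge_z\Theta_z$. When no decision is left, each remaining goal $z$ is replaced by (2), computed with no decision and an empty past.

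The scope of $\Phi_D$ lies in $\mathrm{Past}(D)$. Hence, after the turn of $D$, neither $D$ nor a later decision belongs to any $\mathrm{An}(S_z)$ with $z$ a goal. It follows that $K$ always consists of chance variables. Moreover, a directed path from $D$ to $S_z$ has all its other vertices in $K$, so $D$ belongs to the scope of $\Theta_z$.

A chance variable may be quantified several times. After renaming these *copies* apart, we obtain closed schemes, the *raw schemes* of $G$. Next, merge each existential node into its parent whenever that parent is existential. This preserves Definition 2 and the truth value under every interpretation. The results are the *schemes of $G$*. Their quantifiers alternate along every branch. They depend only on $G$ and are computed in polynomial time.

**Proposition 1** *(Consistency of the unfolding). Some strategy satisfies $u_*(\delta)\ge\lambda$ if and only if all the schemes of $G$ are true under the interpretation above.*

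**Proof.** Let $D$ collect $z$, let $\omega$ be a world, and let $d$ be a value of $D$. Call a world *similar* if it agrees with $\omega$ on $\mathrm{Past}(D)$ and has $D=d$. Similar worlds exist by (E). We claim that $\Theta_z$ holds at these values if and only if every similar world satisfies $\Phi_z$.

The direct implication is immediate. Conversely, suppose that an assignment of $K$ falsifies (2). Restrict a similar world to $A$ and overwrite $K$ with this assignment. The families that meet $K$ lie in $K\cup\mathrm{Past}(D)\cup\{D\}$ and are satisfied. The other families in $A$ are unchanged. By (E), we obtain a similar world violating $\Phi_z$.

Let $(*_j)$ say that there are rules for $D_1,\dots,D_j$ such that every world following them satisfies the goals present once $D_p,\dots,D_{j+1}$ have been treated. The original question is $(*_p)$. We show that $(*_j)$ and $(*_{j-1})$ are equivalent, writing $D=D_j$.

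Given rules for $(*_{j-1})$, let $D$ choose a witness for $\Phi_D$, or any value if it collects nothing. The claim gives $(*_j)$. Conversely, take rules for $(*_j)$ and a world $\omega$ following the first $j-1$ of them. Let $d$ be the value that the rule for $D$ prescribes. All similar worlds follow the $j$ rules, so $\omega$ satisfies $\Phi_D$ by the claim. If $z$ is not collected, (E) gives a similar world that agrees with $\omega$ on $\mathrm{An}(S_z\cup\mathrm{Past}(D))$. So $\omega$ satisfies $\Phi_z$ too.

Finally, the claim with no decision and an empty past shows that $(*_0)$ holds exactly when all the schemes are true. □

### 3.3. Relays and words

A path in the graph of a scheme is *descending* if each step stays in the same block or moves to the block of a descendant node. The root scope counts as lying above all blocks. The *trace* of the path is the sequence of blocks it visits.

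A *cross* of order $k$ in a block consists of $k$ nonempty connected subsets of that block, its *arms*. Any two arms meet or are adjacent, and no variable lies in more than two arms. A clique of size $k$ gives a cross of order $k$. So does a $k\times k$ grid minor, with the $i$th row and the $i$th column forming the $i$th arm.

**Definition 3** *(Relay).* A relay of order $k$ consists of $k$ disjoint descending paths inside the blocks, all with the same trace, and a cross of order $k$ in the last block, such that the $i$th path ends in the $i$th arm. Its *word* is the sequence of the quantifiers along the trace, and its *length* is the length of this word.

Paths with one vertex are allowed. We may lower the order of a relay by discarding paths and arms, and shorten it by discarding its first blocks.

**Definition 4** *(Tame and wild classes).* The *spread* of a scheme is the largest number of blocks met by one scope. A word is *persistent* in $\mathcal C$ if, for every $k$, some scheme of a skeleton in $\mathcal C$ has a relay of order $k$ with that word. The class $\mathcal C$ is *tame* if its schemes have bounded spread and it has finitely many persistent words. Otherwise it is *wild*.

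**Example 1.** A hidden disease $H$ has observed symptoms $O_1,\dots,O_k$. A treatment $D$ is chosen, with utility $\mu(H,D)$. The blocks, from the root down, are $\{H,O_1,\dots,O_k\}$, $\{D\}$ and a second copy of $\{H\}$. The symptoms form a clique, since they are the scope of $\Phi_D$. As $k$ varies we get a tame class whose only persistent word is $\forall$.

**Example 2.** Design decisions $A_1,\dots,A_k$ are taken first, with a utility on each pair. A fully observed process $X_1,D_1,\dots,X_T,D_T$ follows. The parents of $X_{i+1}$ are $X_i$, $D_i$ and one design decision, and there is a utility on each pair $(X_i,D_i)$. All blocks but $\{A_1,\dots,A_k\}$ are singletons, and the spread is at most four. As $k$ and $T$ vary, the only persistent word is $\exists$.

**Example 3.** In a hidden chain $H_1\to\dots\to H_{T+1}$, a child $O_i$ of $H_i$ is observed just before $D_i$, which is a parent of $H_{i+1}$. The utility depends on $H_{T+1}$. The scope of $\Phi_{D_T}$ contains all the $O_i$, and these lie in different blocks. The class is wild.

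## 4. Complexity results

### 4.1. The classification

A *run* of a word is a maximal stretch of equal letters. Let $\alpha_t^Q$ be the alternating word of length $t$ that begins with $Q$. A word *contains* another if it has it as a subsequence. The *pattern* of a prenex sentence is its sequence of quantifiers with each run reduced to one letter. As usual, $\Sigma_0^p=\Pi_0^p=\mathrm P$, and $\Delta_{t+1}^p$ is polynomial time with a $\Sigma_t^p$ oracle.

**Theorem 1** *(Upper bounds). Let $\mathcal C$ be tame and $t\ge0$.*

1. *If no persistent word contains $\alpha_t^\forall$, then PSO$(\mathcal C)\in\Sigma_t^p$.*
2. *If no persistent word contains $\alpha_t^\exists$, then PSO$(\mathcal C)\in\Pi_t^p$.*
3. *If no persistent word has more than $t$ runs, then PSO$(\mathcal C)\in\Delta_{t+1}^p$.*

**Theorem 2** *(Reductions). Let $\mathcal C$ have arity at most $a$, and let $\varphi$ be a prenex relational first-order sentence with atoms of arity at most three. Suppose that $\mathcal C$ is wild, or that some persistent word contains the pattern of $\varphi$. Then there is $G\in\mathcal C$ such that evaluating $\varphi$ on structures with $N$ elements reduces to PSO$(\{G\})$, with a two-level scale, in time $O(N^c)$. The exponent $c$ depends only on $a$; the hidden constant may depend on $\varphi$ and $G$.*

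To turn these reductions into separations we use the following hypothesis.

**(H)** For every $t\ge1$ there is $\varepsilon>0$ such that no $\Sigma_t$ machine running in time $O(2^{\varepsilon m})$ decides the truth of $\Pi_t$ Boolean formulas with $m$ variables and a matrix in 3-CNF or 3-DNF.

For $t=1$ this is the nondeterministic exponential time hypothesis [3]. With polynomial time in place of $O(2^{\varepsilon m})$, it would say that the polynomial hierarchy does not collapse.

**Theorem 3** *(Classification). Assume (H), and let $\mathcal C$ have bounded arity. If $\mathcal C$ is wild, PSO$(\mathcal C)$ is outside the polynomial hierarchy. If $\mathcal C$ is tame and has no persistent word, PSO$(\mathcal C)$ is in P. Otherwise, let $t$ be the largest number of runs of a persistent word. Then the following holds.*

| The persistent words with $t$ runs | PSO$(\mathcal C)$ is in | and is not in |
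|---|---|---|
| all begin with $\exists$ | $\Sigma_t^p$ | $\Pi_t^p$ |
| all begin with $\forall$ | $\Pi_t^p$ | $\Sigma_t^p$ |
| include both kinds | $\Delta_{t+1}^p$ | $\Sigma_t^p\cup\Pi_t^p$ |

**Proof.** The memberships follow from Theorem 1. For the rest, let $t\ge1$, and suppose that $\mathcal C$ is wild or has a persistent word containing $\alpha_t^\forall$. Suppose also that a $\Sigma_t$ machine solves PSO$(\mathcal C)$ in polynomial time of degree $e$.

Take a $\Pi_t$ formula as in (H), and cut each run of its prefix into $g$ groups of at most $\lceil m/g\rceil$ variables. Regard each group as one variable over a universe of size $N=2^{\lceil m/g\rceil}$. Gather the clauses, or terms, on each triple of groups into one ternary relation. The resulting sentence has pattern $\alpha_t^\forall$, and depends only on $t$, $g$ and the type of the matrix. Theorem 2 now decides the formula in $\Sigma_t$ time $O(N^{ce})+N^3m^{O(1)}$. Since $c$ and $e$ do not depend on $g$, a large $g$ contradicts (H).

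By negating the formula, the same argument excludes $\Pi_t^p$ when $\mathcal C$ is wild or a persistent word contains $\alpha_t^\exists$. □

**Corollary 1** *(SAT solvers). Assume (H), and let $\mathcal C$ have bounded arity. Then PSO$(\mathcal C)$ can be solved in polynomial time with a SAT oracle if and only if $\mathcal C$ is tame and no persistent word contains both quantifiers. It has a polynomial many-one reduction to SAT if and only if $\mathcal C$ is tame and no persistent word contains $\forall$.*

Thus Example 1 is in coNP. Example 2 is in NP, although its treewidth and its number of alternations are both unbounded. Under (H), Example 3 is outside the hierarchy.

A quantified conjunction of constraints is a two-level PID whose chance nodes have no parents, with one utility node per constraint. So the three theorems also classify quantified constraint satisfaction by prefix and constraint scopes, under the same conditions.

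**Example 4** *(Every row of the table occurs).* Let $G_k$ have $t$ successive groups of $k$ variables, alternately parentless chance variables and decisions. Each decision observes all earlier groups. If the last group consists of decisions, put a utility on every pair of variables. Otherwise, give every pair an unobserved common child, and connect these children to one utility node through a binary tree of unobserved chance nodes. The branches of the schemes have at most $t$ blocks. One branch carries a relay of order $k$ through all the groups. So $\{G_k\}$ falls in the first or second row, according to its first group. The union of the two classes falls in the third row.

**Remark** *(The hypothesis).* Evaluating $\Sigma_t$ sentences of arity at most three, with the sentence as parameter, is complete for the class A[$t$] [10]. If $\mathcal C$ is recursively enumerable, the skeleton in the proof of Theorem 2 can be found by enumeration, and we obtain a parameterised reduction. For such classes, (H) can therefore be replaced by the assumption that $\text{co-A}[t]\not\subseteq\text{para-}\Sigma_t^p$ for all $t\ge1$. Here para-$\Sigma_t^p$ means $\Sigma_t$ time $f(k)\,n^{O(1)}$, for inputs of size $n$ with parameter $k$ and a computable $f$.

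This assumption is also necessary. Suppose that it fails for $t$, and take the skeletons $G_k$ of Example 4 that begin with chance variables. Their schemes amount to $\Pi_t$ sentences, so they are solved in $\Sigma_t$ time $f(k)\,n^{O(1)}$ for some computable $f$. Adding $f(k)$ isolated nodes to $G_k$ gives a class of the second row that belongs to $\Sigma_t^p$.

### 4.2. Updating an interpretation

In the rest of this section, constants may depend on the scheme. A *box* on $S_z$ is a product of subsets of the domains of its variables. An *update* at $z$ changes only the leaves of the subtree of $z$, and may add a component to the variables in the blocks of that subtree.

**Proposition 2** *(Updates). Each of the following changes, involving $b\ge1$ boxes, can be made by an update that multiplies domain sizes by $O(b)$.*

*(a) Given a partition of the assignments of $S_z$ into boxes marked "true", "false" or "keep", make $\Phi_z$ true, false or unchanged on each box according to its mark.*

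*(b) If $z$ is existential, make $\Phi_z$ true on a union of boxes and leave it unchanged elsewhere. If $z$ is universal, do the same with false. At a leaf, do either.*

**Proof.** We use induction on the height of $z$, leaves being trivial. By duality, let $z$ be existential. In case (a), list the boxes not marked "false", together with an empty box marked "keep". In case (b), list the given boxes marked "true", and the full box marked "keep". Give each variable of $V_z$ a *label* naming a box of the list.

Update each child $c$ so that it states the following: the variables of $S_c\cap V_z$ have the same label; those of $S_c\cap S_z$ lie in their sides of the box so named; and this box is marked "true" or the old $\Phi_c$ holds. This is a change of type (a) with $O(b)$ boxes. Indeed, once the label of one variable of $S_c\cap V_z$ is fixed, the first two conditions define a box, whose complement splits into at most $|S_c|$ boxes.

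By connectivity, the children force all labels in $V_z$ to agree. Hence the new $\Phi_z$ holds exactly when its argument lies in a "true" box, or lies in a "keep" box and satisfies the old $\Phi_z$. □

### 4.3. From interpretations back to diagrams

The interpretations in Proposition 1 look special: their relations are normalised, and several leaves may share one table. We now show that this is no restriction. The difficulty is to let the decision maker prove that an observation was illegitimate, when no utility node sees that observation. She will do so by quoting a hidden bit that only such an observation reveals. Making a decision report a hidden value is a device from work on the value of information [21].

**Proposition 3** *(Simulation). Give one of the schemes of $G$ an arbitrary interpretation. There is a PID on $G$, with $L=\{0,1\}$, that has a strategy of utility $1$ if and only if this scheme is true. The domain size of each variable of $G$ is at most a constant times the product of the domain sizes of its copies.*

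**Proof.** We use the corresponding raw scheme, which has the same variables, leaves and truth value.

1) *Construction.* Each variable of $G$ is a tuple of *registers*. A register of a chance variable $X$ is either free or computed from previously created registers of $\mathrm{Fam}(X)$. We set $\pi_X=1$ when the computed registers are correct, and $\pi_X=0$ otherwise. These tables are normalised. Utility nodes belonging to the other schemes are constantly $1$.

We treat the nodes from the root down. When a node is reached, the variables of its scope are already stored in registers. At a utility leaf, $\mu_V$ is the indicator of the current relation. At the node of a decision $D$, we give $D$ a *main* register ranging over the current domain of its copy. At a universal node with parent $D$, written as in (2) but with arbitrary relations $R_X$, we do the following.

- Each $Y\in K$ receives two free registers. Its *value* is an element of its current domain or a new symbol $\bot$. Its *password* is a bit. Relations defined without $\bot$ read it as some fixed element.
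- Each $X$ listed in (2) receives a computed *report*. The report is "ok" if the variables of $\mathrm{Fam}(X)\cap K$ have equal passwords and, in addition, either all have value $\bot$, or none has and $R_X$ holds. Otherwise the report is *bad* and lists their passwords. Since $X\in\mathrm{An}(S_z\cup\mathrm{Past}(D))$, we can copy the report along a directed path into $S_z\cup\mathrm{Past}(D)$. It is *early* if the path ends in $\mathrm{Past}(D)$, and *late* otherwise.
- $D$ receives a register holding either nothing or a *claim*, which names a variable of $S_z\cap K$ and guesses its password. It is copied along a directed path from $D$ into $S_z$.

If the universal node is the root, all reports are late and there is no claim.

Within the subtree of $z$, we now regard the new registers of the variables in $S_z$ as components of these variables. We update $\Phi_z$ according to the first applicable rule below.

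(i) If a late report is bad, it is true.
(ii) If there is a claim, it is true exactly when the claim is correct.
(iii) If a variable of $S_z\cap K$ has value $\bot$, it is true.
(iv) Otherwise it is unchanged.

Proposition 2(a) applies with a constant number of boxes. It enlarges only variables that have not yet been stored. This gives the bound on domain sizes. Below, the relation of a node means the one it has when it is treated.

2) *If the scheme is true.* At $D$, choose a main value that makes all the children true, if there is one. For each universal child, make no claim if all its early reports are ok. Otherwise, take a shortest sequence of its families $F_1,\dots,F_l$ such that $F_1$ contains some $Y\in S_z\cap K$, consecutive families share a variable of $K$, and $F_l$ has a bad early report. It exists by the definition of $K$. That report lists the password of a variable of $F_l\cap F_{l-1}\cap K$, or of $Y$ itself if $l=1$. Claim that $Y$ has this password.

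Consider a world following this strategy. We show that truth passes from the root to all the utility leaves. This is clear at decision nodes. At a true universal node, rule (i) makes $z$ true unless all late reports are ok, so assume that they are. If an early report is bad, the reports of $F_1,\dots,F_{l-1}$ are ok by minimality, and the claim is correct. If all reports are ok, there is no claim. Then either rule (iii) applies, or, by connectivity, no variable of $K$ has value $\bot$. In the latter case all the $R_X$ hold, so $\Phi_z$ holds by (2). The strategy therefore has utility $1$.

3) *If the scheme is false.* Given any strategy, we build a world by going through the decisions in temporal order, while following a branch of false nodes from the root. We provisionally set all reports to ok. The free registers of a universal node are fixed just after its parent decision is taken, or at the start if it is the root.

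When the branch is at a false decision node, the chosen main value leaves some child false, and the branch moves there. At a universal node on the branch, choose values of $K$ that falsify (2). Give all of $K$ the same password, different from the claimed one if there is a claim. Then the updated $\Phi_z$ is false, and the branch moves to $z$. At a universal node off the branch, give all of $K$ the value $\bot$ and the password $0$.

Decisions along a branch occur in temporal order. Also, neither $K$ nor a copy of a claim of $D$ meets $\mathrm{Past}(D)$. So every register is fixed before it is observed. At the end, all reports are indeed ok. We have built a world that follows the strategy and violates a utility leaf. □

### 4.4. Proof of Theorem 2

Fix a scheme of $G$ and the branch from its root to an inner node $z$. Suppose that each of $m\ge2$ Boolean variables, called *bits*, is assigned a set of *carriers* in the blocks of this branch. One carrier is the *source* of the bit, and all the others are reached from it by descending paths of carriers. Let $\theta_1,\dots,\theta_h$ be Boolean functions of the bits. Suppose that each $\theta_i$ has a *host* in $V_z\cup S_z$ that carries all its arguments.

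**Proposition 4** *(Routing). Let $f$ be any Boolean function. Quantify the bits of $f(\theta_1,\dots,\theta_h)$ with the quantifiers of the blocks of their sources, in top-down order. The scheme has an interpretation with the same truth value, in which a variable carrying $j$ bits has a domain of size at most $2^jm^{O(1)}$. The constant depends on the scheme and on $h$.*

**Proof.** By duality, let $z$ be existential. Add bits $e_1,\dots,e_h$ carried by all of $V_z$, and replace the matrix by $\exists e\,\bigl(f(e)\wedge\bigwedge_i(e_i=\theta_i)\bigr)$. Each variable holds one Boolean component for each bit it carries.

Start with all leaves below $z$ true. Each conjunct depends on one Boolean test of each of at most two variables in the scope of some child of $z$. Impose it on that child by Proposition 2(a).

Call an assignment *consistent* if carriers of the same bit agree. The inconsistent assignments of a scope form a union of $O(m)$ boxes. Treat the nodes $x$ of the branch from $z$ upwards. If $x\ne z$, first make its children off the branch constantly true if $x$ is existential, and constantly false otherwise. Then update every child of $x$ so that, on inconsistent assignments, it is false if $x$ is existential and true otherwise. Proposition 2(b) allows this, because the quantifiers alternate.

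Fix a consistent assignment of $S_x$. A bit whose source is above $x$, and which is an argument of some $\theta_i$ or has a carrier in $B(V_x)$, has a carrier in $S_x$. The assignments of $V_x$ that make all child scopes consistent are exactly those that copy such bits and choose freely the bits with source in $V_x$. This follows by propagating equality along the descending paths. By induction, $\Phi_x$ equals the remaining quantified formula. At the root this is the required equivalence. There are constantly many updates, each multiplying domain sizes by $O(m)$. □

A *port* is a variable of a block strictly above $z$ that belongs to the scope of the next node of the branch. The following paths let the other player choose what a port carries.

**Proposition 5** *(Changing the source). Let $u_1,\dots,u_q$ be ports in distinct non-root blocks. For each $j$ there is a descending path $P_j$ from the parent of the block of $u_j$ to $u_j$, such that the copies of any variable of $G$ occur at most three times in all on these paths.*

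**Proof.** If the block of $u_j$ is existential, its scope contains a port of the parent block. Start there, and reach $u_j$ inside the block by connectivity. If it is universal, take the directed path of $G$ from its parent decision to the scope of the next node, described after (2). If it has not met $u_j$, finish with an edge in that scope.

A decision has one copy, and it lies on at most two paths. Now consider a universal block strictly above $z$, and let $D'$ be the next decision on the raw branch. The ports of the block are copies of variables in $\mathrm{Past}(D')$, and its directed path lies in $\mathrm{An}(\mathrm{Past}(D'))$. Lower universal blocks avoid $\mathrm{Past}(D')$. The chance variables of their directed paths descend from $D'$ or from later decisions, so they avoid $\mathrm{An}(\mathrm{Past}(D'))$. Hence a chance variable lies on at most one of the directed paths and has at most one copy that is a port. That port can end one path and start another. □

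**Proof of Theorem 2.** Write $\varphi=Q_1x_1\dots Q_qx_q\,f(\theta_1,\dots,\theta_h)$, where the $\theta_i$ are atoms. Assume $N\ge 3$, and represent each $x_j$ by $\ell=\lceil\log_2N\rceil$ bits, through a surjection onto the universe. The *load* of a variable of $G$ is the total number of bits carried by its copies. In each of three cases we obtain loads of at most $12\ell+O(1)$.

1) *A persistent word, of length $r$, contains the pattern.* Take a relay with this word and of order $M=\max(rq,h)$. The subsequence assigns a block of the trace to each $x_j$. Distribute the bits of $x_j$ evenly among the $M$ paths. A bit is carried by its path, from the first vertex in the assigned block onwards, and by the arm in which this path ends. It is also carried by the $i$th arm whenever $x_j$ occurs in $\theta_i$. Any variable of that arm hosts $\theta_i$.

A variable of $G$ has at most one copy in each block, so its load is at most
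$$(r+2)\,q\lceil\ell/M\rceil+6\ell\le9\ell+O(1).$$

2) *There are arbitrarily long persistent words.* Take a relay of length $r\ge q+2$ and order $M=\max(rq,h)$. The last vertices of its paths in the $(j+1)$th block are pairwise adjacent ports. Let $u_j$ be one of them. If this block has quantifier $Q_j$, make $u_j$ the source of all the bits of $x_j$. Otherwise the parent block has quantifier $Q_j$, and we let $P_j$ carry these bits from its first vertex.

From $u_j$, distribute the bits evenly among those last vertices, and continue as in case 1. The sources have the right quantifiers and occur in the right order; two that share a block have the same quantifier. Proposition 5 adds at most $3\ell$ to the load.

3) *The spread is unbounded.* Passing from a leaf to its parent lowers the number of blocks met by at most one. So some inner node $z$ has a scope meeting $q+h+1$ blocks. Discard the highest, and choose $u_1,\dots,u_{q+h}\in S_z$ in the others, from the top down. These are pairwise adjacent ports. Bring the bits of $x_j$ to $u_j$ as in case 2, and let $u_{q+i}$ carry the arguments of $\theta_i$ and host it. The load is at most $6\ell$.

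Propositions 4 and 3 now give an equivalent PID on $G$ with domains of size $2^{12\ell}\ell^{O(1)}=O(N^{13})$. Its tables have $O(N^{13(a+1)})$ entries. Each entry is computed by $\ell^{O(1)}$ tests on components and look-ups in the given structure. □

## 5. Variable elimination with oracles

We now prove Theorem 1. We eliminate single variables while scopes are small. When a scope reaches a fixed size $w$, we cut out a *piece* in which every large relay can be extended backwards to that scope. The piece then has shorter or less alternating words than the whole scheme, and we apply induction.

### 5.1. Exits

**Proposition 6** *(Exits). Fix $w\ge1$. Given a scheme with an inner root whose scope $I$ has size $w$, one can find in polynomial time parts $E_1,\dots,E_l$, called exits, with the following properties.*

1. *The sets $B(E_i)$ are pairwise disjoint and non-adjacent, and $|S(E_i)|<w$.*
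2. *If no $B(E_i)$ meets more than two arms of a given cross of order $9w$, then there are $w$ disjoint descending paths from $I$ to distinct arms of this cross.*

**Proof.** We use the uncrossing method familiar from the theory of tangles [19]. Call a tuple of $9w$ variables *solid* if, after deleting any set of at most $2w$ variables, some component contains at least $5w$ of its entries, counted with repetitions. This *main component* is unique. A *trap* for the tuple is a set $U$, disjoint from $I$, that has $|\partial U|<w$ and contains at least $5w$ entries.

For each solid tuple that has a trap, choose one that minimises $|\partial U|$, and then $|U|$. If $\partial U\subseteq Z$ and $|Z|\le2w$, then $U$ contains the main component left by deleting $Z$. In particular, by minimality, $U$ is the main component left by deleting $\partial U$. So the chosen traps can be found by trying all tuples and all sets of at most $2w$ variables.

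*Each chosen trap $U$ has the form $B(E)$.* Take a highest block meeting $U$, and let $E$ be a component of its intersection with $U$. Every variable of $S(E)$ is adjacent to $E$ and lies outside $U$, so $S(E)\subseteq\partial U$. Since $U$ is connected, (1) gives $U\subseteq B(E)$. Thus $B(E)$ is a trap, and minimality gives $S(E)=\partial U$. Since $B(E)$ is connected, it equals $U$.

*Two chosen traps $U,U'$ are nested, or disjoint and non-adjacent.* Let $M\subseteq U$ and $M'\subseteq U'$ be the main components of their tuples after deleting $\partial U\cup\partial U'$. Suppose first that $M\subseteq U'$. Minimality gives $|\partial(U\cup U')|\ge|\partial U'|$. The submodular inequality

$$|\partial(U\cap U')|+|\partial(U\cup U')|\le|\partial U|+|\partial U'|$$

then gives $|\partial(U\cap U')|\le|\partial U|$. As $M\subseteq U\cap U'$, minimality forces $U\subseteq U'$. The case $M'\subseteq U$ is symmetric.

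In the remaining case, $M\subseteq U_1=U\setminus(U'\cup\partial U')$ and $M'\subseteq U_2=U'\setminus(U\cup\partial U)$. We have $\partial U_1\subseteq(\partial U\setminus U')\cup(\partial U'\cap U)$, and symmetrically for $U_2$. Hence $|\partial U_1|+|\partial U_2|\le|\partial U|+|\partial U'|$. Minimality forces $U_1=U$, as required.

The maximal chosen traps therefore give exits with property 1.

Now take a cross as in property 2, and choose one variable in each arm. This tuple is solid: $2w$ variables meet at most $4w$ arms, and the other arms lie in one component. It has no trap, since otherwise some $B(E_i)$ would meet at least $5w$ arms.

Regard edges as pairs of opposite arcs. For each arm, add a sink that receives an arc from every variable of the arm. Suppose that fewer than $w$ vertices separate $I$ from the sinks. At least $7w$ arms avoid these vertices, and they lie in one component of the remaining variables. One of these arms keeps its sink, so this component avoids $I$ and is a trap. This is a contradiction. By Menger's theorem, there are $w$ disjoint paths from $I$ to distinct arms.

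Each path contains exactly one variable of $I$, and we may shorten it until it has no chord. If it entered some $B(V_x)$ and left again, it would contain two non-consecutive vertices of $S_x$. This is impossible both when $S_x=I$ and when $S_x$ is a clique. So the paths are descending. □

### 5.2. Pieces

Let $\Phi$ be a closed scheme of spread at most $s$, where $s\ge2$, in which every relay of order $k$ has length at most $r$. Put
$$w=2k(s+1)^r .$$

Let $C$ be a part with $|S(C)|=w$, and compute the exits of $\Phi[C]$. The *piece* $\Psi_C$ is obtained from $\Phi[C]$ by replacing each exit $E$ by a star, as follows. Delete the children whose scopes meet $E$, with their subtrees. Replace $E$ in its block by one variable $y_E$. Add a leaf of scope $\{y_E,v\}$ for each $v\in S(E)$. The result is a scheme of spread at most $s$, whose remaining nodes keep their scopes.

A star can express any relation $T$ on $S(E)$. Let $y_E$ range over the assignments of $S(E)$. In an existential block, the leaf for $v$ says that $y_E\in T$ and $y_E$ agrees with $v$. In a universal block, it says that $y_E\in T$ or $y_E$ disagrees with $v$. These tables have polynomial size, because $|S(E)|<w$. If each star expresses $\Phi[E]$, then $\Psi_C$ is equivalent to $\Phi[C]$.

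Let $Q_C$ be a quantifier that binds at least half of the variables of $S(C)$ in $\Phi$.

**Proposition 7** *(Extension of relays). If $\Psi_C$ has a relay of order $9w$ with trace $z_1,\dots,z_l$, then $\Phi$ has a relay of order $k$ whose trace ends with $z_1,\dots,z_l$, and whose first block has quantifier $Q_C$ and meets $S(C)$.*

**Proof.** Lift the relay to $\Phi[C]$, replacing $y_E$ by $E$ in arms and by a suitable path inside $E$ in paths. If $l=1$, consider the lifted cross. Each $B(E)$ meets at most two of its arms. If $l>1$, consider instead the last vertices of the paths in the block $z_1$. They lie in $S_{z_2}$, so they form a clique, and they avoid every $B(E)$.

In both cases Proposition 6 gives $w$ disjoint descending paths from $S(C)$ to distinct arms of a cross in $z_1$. They are also descending in $\Phi$. At least $k(s+1)^r$ of them start at a variable bound by $Q_C$.

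In a trace, the block preceding $x$ meets $S_x$, so it has at most $s$ possible values. Cut each path down to its last $r+1$ blocks, if it has more. At most $1+s+\dots+s^r\le(s+1)^r$ traces remain possible, so $k$ of the paths have the same one. If $l>1$, continue them along the lifted paths, whose remaining vertices are strictly below $z_1$.

We obtain a relay of order $k$ in $\Phi$. Its length is at most $r$, so none of these $k$ paths was cut. □

### 5.3. The algorithm

Let $\mathcal S(s,r,k,\alpha)$ be the set of closed schemes of spread at most $s$ in which every relay of order $k$ has length at most $r$ and a word that does not contain $\alpha$.

**Proposition 8** *(Evaluation). For fixed $s\ge2$, $k\ge1$ and $r,t\ge0$, deciding the truth of interpreted schemes is:*

1. *in $\Sigma_t^p$ on $\mathcal S(s,r,k,\alpha_t^\forall)$;*
2. *in $\Pi_t^p$ on $\mathcal S(s,r,k,\alpha_t^\exists)$;*
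3. *in $\Delta_{t+1}^p$ on $\mathcal S(s,r,k,\alpha_{t+1}^\forall)\cap\mathcal S(s,r,k,\alpha_{t+1}^\exists)$.*

**Proof.** A single leaf is evaluated directly. Statements 1 and 2 are dual. We prove them by induction on $t+r$, for all $k$ at once.

1) *Base case.* If $t=0$ or $r=0$, there is no relay of order $k$. From a cross of order $2k$ we could greedily select $k$ arms with distinct representatives, and these would form such a relay. So no block has a $2k\times2k$ grid minor. By the grid theorem [18], the blocks have treewidth at most some $g$ depending only on $k$.

A scope meets each block in a clique, so it has at most $s(g+1)$ variables. We compute the tables of all the $\Phi_z$ from the leaves up. Each entry is a constraint satisfaction problem of treewidth at most $g$, or the negation of one. Such problems are solved in polynomial time [2,11].

2) *Decomposition.* Start from the root block, and give each part $C$ that is reached a set of *successors*. We maintain $|S(C)|\le w$.

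- If $|S(C)|<w$, choose $y\in C$. The successors are the components of $C\setminus\{y\}$, and the blocks of the inner children whose scopes meet $C$ exactly in $y$. Their scopes lie in $S(C)\cup\{y\}$. By trying all values of $y$, we compute an entry of $\Phi[C]$ in polynomial time from the leaves and the tables of the successors.
- If $|S(C)|=w$, the successors are the exits. We compute an entry of $\Phi[C]$ from their tables by evaluating $\Psi_C$ with the values of $S(C)$ fixed.

In both cases this *local computation* is monotone in the tables of the successors. The sets $B(C')$ of the successors are disjoint proper subsets of $B(C)$, so only linearly many parts are reached. Each has a table of polynomial size.

3) *Induction step for statement 1.* Let $t,r\ge1$. Guess a relation $T_C$ on $S(C)$ for every part reached, the one for the root block being true. Check that each tuple of each $T_C$ is accepted by the local computation, run on the guessed tables of the successors. By monotonicity, successful checks imply $T_C\subseteq\Phi[C]$ for all $C$. If $\Phi$ is true, the correct tables pass. It remains to perform the checks on pieces in $\Sigma_t^p$.

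Suppose that $Q_C=\forall$. If the word of a relay of order $9w$ in the piece contained $\alpha_{t-1}^\exists$, its extension by Proposition 7 would contain $\alpha_t^\forall$. So the piece, with its scope fixed, belongs to $\mathcal S(s,r,9w,\alpha_{t-1}^\exists)$. By induction, the check is in $\Pi_{t-1}^p\subseteq\Sigma_t^p$.

Suppose that $Q_C=\exists$ and the root of the piece is universal. Then every extension begins strictly above that root, so it is strictly longer than the relay it extends. The piece belongs to $\mathcal S(s,r-1,9w,\alpha_t^\forall)$, and induction applies.

Suppose finally that $Q_C=\exists$ and the root is existential. Guess the values of the whole root block of the piece, and check each child separately. Relays in the subtree of a child begin strictly below every block that meets $S(C)$. So these closed schemes again belong to $\mathcal S(s,r-1,9w,\alpha_t^\forall)$.

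The class $\Sigma_t^p$ is closed under polynomial existential guesses and polynomial conjunctions. This proves statement 1.

4) *Statement 3.* By the first of the three arguments above and its dual, every piece belongs to $\mathcal S(s,r,9w,\alpha_t^\exists)$ or to $\mathcal S(s,r,9w,\alpha_t^\forall)$, according to $Q_C$. Compute the exact tables from the bottom up, with one $\Sigma_t^p$ query for each entry of a piece. □

**Proof of Theorem 1.** Let $s\ge2$ bound the spread. Let $r$ be the largest length of a persistent word, or $0$ if there is none. There are finitely many non-persistent words of length at most $r+1$. Choose $k$ so large that none of them is the word of a relay of order $k$. A longer relay could be shortened to length $r+1$, so every relay of order $k$ has a persistent word. Propositions 1 and 8 give the result. For statement 3, note that a word with at most $t$ runs contains no alternating word of length $t+1$. □

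Binary search on $L$ gives the optimal pessimistic utility. An optimal strategy can also be executed with the same oracles, without being stored. By the proof of Proposition 1, it suffices to choose a witness for $\Phi_D$ when $D$ is reached. Testing a candidate amounts to evaluating some $\Phi[C]$ with its scope fixed and the domain of $D$ reduced to one value. This scheme has no larger spread than $\Phi$, and no new relay.

## 6. Concluding remarks and perspectives

For bounded arity and under (H), we have located the pessimistic problem in the polynomial hierarchy for every class of skeletons. In particular, we have found the exact reach of the SAT-based approach suggested in [12]. Under the same conditions, a class solvable in both $\Sigma_t^p$ and $\Pi_t^p$, for $t\ge1$, is already solvable in $\Delta_t^p$.

Theorem 3 identifies the lowest class of the hierarchy that contains the problem. It does not assert completeness under polynomial reductions, since a class of skeletons may be arbitrarily sparse. The exponents in Section 5 depend on the class and grow quickly with the length of its words. They would have to be reduced before the encodings could be used in practice.

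Our lower bounds use growing domains, so the corresponding classification for a fixed domain size is a separate question. They transfer to stochastic diagrams: make the possible values equiprobable, charge one unit for each violated utility node, and ask whether the expected cost can be zero. The upper bounds do not transfer in this way. It would be interesting to know whether relays also determine the level of expected utility maximisation in the counting hierarchy.

## References

[1] A. Atserias, S. Oliva, Bounded-width QBF is PSPACE-complete, J. Comput. System Sci. 80 (2014).

[2] H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM J. Comput. 25 (1996).

[3] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, S. Schneider, Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility, in: Proc. of ITCS'16, 2016.

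[4] H. Chen, The tractability frontier of graph-like first-order query sets, J. ACM 64 (2017); arXiv:1407.3429.

[5] H. Chen, V. Dalmau, Decomposing quantified conjunctive (or disjunctive) formulas, in: Proc. of LICS'12, 2012.

[6] R. de Haan, Parameterized Complexity in the Polynomial Hierarchy, PhD thesis, TU Wien, 2016.

[7] R. de Haan, S. Szeider, Parameterized complexity classes beyond para-NP, J. Comput. System Sci. 87 (2017).

[8] D. Dubois, D. Le Berre, H. Prade, R. Sabbadin, Using possibilistic logic for modeling qualitative decision: ATMS-based algorithms, Fund. Inform. (1999).

[9] D. Dubois, H. Prade, Possibility theory as a basis for qualitative decision theory, in: Proc. of IJCAI'95, 1995.

[10] J. Flum, M. Grohe, Parameterized Complexity Theory, Springer, 2006.

[11] E.C. Freuder, Complexity of k-tree structured constraint satisfaction problems, in: Proc. of AAAI'90, 1990.

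[12] L. Garcia, R. Sabbadin, Complexity results and algorithms for possibilistic influence diagrams, Artificial Intelligence 172 (2008) 1018–1044.

[13] G. Gottlob, G. Greco, F. Scarcello, The complexity of quantified constraint satisfaction problems under structural restrictions, in: Proc. of IJCAI'05, 2005.

[14] M. Grohe, T. Schwentick, L. Segoufin, When is the evaluation of conjunctive queries tractable?, in: Proc. of STOC'01, 2001.

[15] R.A. Howard, J.E. Matheson, Influence diagrams, in: Readings on the Principles and Applications of Decision Analysis, 1984.

[16] C.H. Papadimitriou, Computational Complexity, Addison-Wesley, 1994 (background on the polynomial hierarchy).

[17] C. Pralet, T. Schiex, G. Verfaillie, From influence diagrams to multi-operator cluster DAGs, in: Proc. of UAI'06, 2006; arXiv:1206.6844.

[18] N. Robertson, P.D. Seymour, Graph minors V. Excluding a planar graph, J. Combin. Theory Ser. B 41 (1986).

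[19] N. Robertson, P.D. Seymour, Graph minors X. Obstructions to tree-decomposition, J. Combin. Theory Ser. B 52 (1991).

[20] R.D. Shachter, Bayes-ball: The rational pastime, in: Proc. of UAI'98, 1998.

[21] C. van Merwijk, R. Carey, T. Everitt, A complete criterion for value of information in soluble influence diagrams, in: Proc. of AAAI'22, 2022.

[22] D. Zhuk, $\Pi_2^P$ vs PSpace dichotomy for the quantified constraint satisfaction problem, arXiv:2404.03844, 2024.
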